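\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,microtype,cite}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sM}[1]{sM_{\langle #1\rangle}}

\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\PGL}{PGL}

\title{Waring decompositions of $sM_{\langle n\rangle}$ with only $n^2$
matrices of rank greater than one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
  Conner's rank 18 Waring decomposition of $\sM{3}$ uses only nine matrices of
  rank greater than one. I show that for $n\ge 3$ every Waring decomposition of
  $\sM{n}$ uses at least $n^2$ such matrices, and that for $n\ge4$ equality
  forces them to come from $n^2$ equiangular rank one idempotents. In
  particular, for $n\ge 4$ Hermitian matrices attain the bound if and only if
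  $\CC^n$ contains $n^2$ equiangular lines. By the recent construction of ghost
  SICs, complex matrices always attain it. For $n\ge 4$ the shortest
  decomposition doing so has length $\frac12n^3+O(n^2)$. Moreover, for fixed
  $\delta>0$, decompositions with at most $(2-\delta)n^2$ matrices of rank
  greater than one have length $\Omega(n^3)$.
\end{abstract}

Strassen's algorithm shows that the exponent $\omega$ of matrix multiplication
is less than three \cite{str69}. Chiantini, Hauenstein, Ikenmeyer, Landsberg and
Ottaviani proved that $\omega$ is also the growth exponent of the Waring rank of
the cubic $\sM{n}(A)=\tr(A^3)$ on $n\times n$ matrices \cite{poly17}. Each
linear form in a Waring decomposition of this cubic is itself a matrix, and so
has a rank. Conner found a decomposition of $\sM{3}$ with 432 symmetries which
splits into two blocks by rank: nine rank one matrices forming the Hesse
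configuration, and nine invertible matrices \cite{con17}.\footnote{The scalar
matrix $aI$ in that decomposition should have $a^3=-2$, as evaluation at $A=I$
shows.} He hoped that it would generalize to larger $n$.

This splitting suggests a question: how small can the second block be, and what
does it look like when it is smallest? The only lower bound I know of is that
the block is nonempty \cite[Theorem 2.1]{poly17}. I show that for $n\ge 3$ its
least size is $n^2$, so that Conner's nine is optimal, and for $n\ge4$ I
describe all blocks of this size. I then show that a block of anything near this
size forces the decomposition to have cubic length.

Write $V=\CC^n$. For $m\in\End(V)$, let $m^{(3)}$ be the cubic
$A\mapsto\tr(mA)^3$, which as a symmetric tensor is $m\otimes m\otimes m$. A
\emph{decomposition} of \emph{length} $r$ is an expression
$\sM{n}=\sum_{i=1}^r m_i^{(3)}$ with all $m_i\ne0$. Coefficients may be absorbed
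by taking cube roots. The \emph{higher rank block} consists of the $m_i$ of rank
at least two, and $h$ denotes their number. An \emph{algebraic SIC} is a set of
$n^2$ rank one idempotents $P_i\in\End(V)$ with
\[
  \tr(P_iP_j)=\frac1{n+1}\qquad(i\ne j).
\]
When the $P_i$ are Hermitian this is a \emph{SIC} (symmetric informationally
complete measurement), which is the same thing as a set of $n^2$ equiangular
lines in $\CC^n$. Conner's rank one matrices, divided by two, are an example.

Put $N=n+1$ and realize $V$ as the hyperplane of vectors in $\CC^N$ with
coordinate sum zero. Let $e_1,\ldots,e_N\in V$ be the orthogonal projections of
the standard basis vectors, and write $[v]=(vv^\ast)^{(3)}$. Consider the
following combination of cubes of rank one matrices, in which $i,j,k$ run
independently from $1$ to $N$:
\[
  \Theta=\sum_{u^3=1}\sum_{i,j,k}[e_i+ue_j+u^2e_k]
  -3N\sum_{u^3=1}\sum_{i,j}[e_i+ue_j]+9N^2\sum_i[e_i].
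\]
Finally, let $t$ be either root of
\begin{equation}\label{quad}
  2t^2+(n+1)(3t+n)=0.
\end{equation}
The discriminant is $(n+1)(n+9)$, so $t$ is real, and clearly $t\neq0$.

\begin{theorem}\label{dec}
  Let $n\ge3$ and let $P_1,\ldots,P_{n^2}$ be an algebraic SIC. Then
  \begin{equation}\label{main}
    \sM{n}=-\frac{n+1}{2nt^2}\sum_{i=1}^{n^2}
    \Bigl((I+tP_i)^{(3)}-(tP_i)^{(3)}\Bigr)+\frac1{36}\Theta.
  \end{equation}
  After proportional terms are collected, this is a decomposition with $h=n^2$
  and $r\le\frac12(n^3+10n^2+7n+2)$.
\end{theorem}

The higher rank block of \eqref{main} is as small as possible, and for $n\ge 4$
there are no other blocks of its size.

\begin{theorem}\label{rigid}
  For $n\ge3$, every decomposition of $\sM{n}$ has $h\ge n^2$. If $n\ge4$ and
  $h=n^2$, then the cubes of the matrices in the higher rank block are
  \[
    -\frac{n+1}{2nt^2}(I+tP_i)^{(3)},\qquad i=1,\ldots,n^2,
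  \]
  for some algebraic SIC $P_1,\ldots,P_{n^2}$ and some root $t$ of \eqref{quad},
  and the length satisfies $r>\frac12n^2(n+1)$.
\end{theorem}

Conner's decomposition shows that both conclusions fail for $n=3$. Eight of its
invertible matrices have three distinct eigenvalues, and its length is exactly
$\frac12n^2(n+1)=18$. Thus no larger $n$ admits a decomposition with his two
counts $h=n^2$ and $r=\frac12n^2(n+1)$.

Zauner conjectured that SICs exist in every dimension \cite{zau99}. I need only
a weaker statement. Let $X$ and $Z$ be the $n\times n$ shift and clock matrices,
and let $\mathcal D=\{X^aZ^b\mid 0\le a,b<n\}$.
\begin{quote}
  (G) For each $n\ge4$ there is a rank one idempotent $P$ such that
  $\tr(PD)\tr(PD^{-1})=1/(n+1)$ for all $D\in\mathcal D\setminus\{I\}$.
\end{quote}
The rank one \emph{ghost fiducials} of Appleby, Flammia and Kopp have this
property \cite[Definition 1.11]{afk25}. They constructed these for all $n\ge4$
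assuming a twisted convolution identity, which has since been proved in preprints
of Radchenko and Wheeler \cite[\S4.4]{rw26} and of Appleby, Flammia and Kopp
\cite{afk26}. Statement (G) is used only in part (a) below.

\begin{theorem}\label{exist}
  Let $n\ge4$.
  \begin{enumerate}
    \item[(a)] The least value of $h$ over all decompositions of $\sM{n}$ is
      $n^2$. The least length of a decomposition with $h=n^2$ is
      $\frac12n^3+O(n^2)$.
    \item[(b)] There is a decomposition by Hermitian matrices with $h=n^2$ if and
      only if there is a SIC in $\CC^n$.
    \item[(c)] There is no decomposition by real matrices with $h=n^2$.
  \end{enumerate}
\end{theorem}

The closest earlier results come from the theory of SICs. Scott showed that a
weighted projective 2-design with $n^2$ points is a SIC \cite{sco06}. Appleby,
Fuchs and Zhu extended this to Hermitian matrices which are assumed to be
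combinations of $I$ and a rank one projector, and they characterized SICs by the
structure matrices of the Jordan product \cite[Theorem 5 and \S6]{afz15}. In
Theorem \ref{rigid} neither this shape nor Hermitian symmetry is assumed. The
number $\frac12n^2(n+1)$ is the classical lower bound for projective 3-designs
(see \cite{sco06}), and it arises here from the same rank argument.

Since $\omega<3$, decompositions with $h=n^2$ are far from shortest when $n$ is
large. One might hope to repair this by allowing a few more matrices of higher
rank. In fact their number must nearly double.

\begin{theorem}\label{trade}
  If $q$ is a positive divisor of $n$, every decomposition of $\sM{n}$ satisfies
  \begin{equation}\label{ineq}
    \sum_{i=1}^r\min\Bigl(1,\frac{q^3\rk m_i}{n}\Bigr)\ge
    \Bigl(2-\frac1q\Bigr)n^2-q^3.
  \end{equation}
  Consequently, if $0<\delta\le1$ and $n$ is sufficiently large in terms of
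  $\delta$, every decomposition with $h\le(2-\delta)n^2$ has length at least
  $\delta^4n^3/60$.
\end{theorem}

For $q=1$ this says $\sum\rk m_i\ge n^3-n$, an analogue of Friedman's inner rank
inequality \cite{fri17}. That case gives nothing once there are $n^2$ invertible
matrices. To go further I use the Koszul flattening and the Toeplitz matrices of
Landsberg and Ottaviani \cite{lo15}, with scalars replaced by commuting
operators which detect matrix rank.

\begin{proof}[Proof of Theorem \ref{dec}]
Write $s_1=\tr A$, $s_2=\tr(A^2)$ and $a_i=\tr(P_iA)$. The matrices
$((n+1)P_i-I)/n$ are dual to the $P_i$ under the trace form. So both families
are bases, and $nA=\sum a_i((n+1)P_i-I)$. Pairing this with $I$ and with $A$
gives
\[
  \sum a_i=ns_1,\qquad \sum a_i^2=\frac n{n+1}(s_1^2+s_2).
\]
Hence, by \eqref{quad},
\begin{align*}
  \sum_i\bigl((s_1+ta_i)^3-(ta_i)^3\bigr)
  &=n(n+3t)s_1^3+\frac{3nt^2}{n+1}s_1(s_1^2+s_2)\\
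  &=\frac{nt^2}{n+1}(s_1^3+3s_1s_2).
\end{align*}
To obtain \eqref{main} it remains to prove
\begin{equation}\label{theta}
  \tfrac1{18}\Theta=s_1^3+3s_1s_2+2\tr(A^3).
\end{equation}

The right side is $6\tr(\Pi A^{\otimes3})$, where $\Pi$ is the symmetrizer of
$V^{\otimes 3}$. We must therefore show that $\Theta=108\,\Pi$ as tensors. Both
lie in $\End(S^3V)=S^3V\otimes S^3V^\ast$, whose elements we write as
polynomials in $x_i=e_i$ and $y_i=e_i^\ast$. Put $p_{ab}=\sum_ix_i^ay_i^b$.
Since $\sum e_i=0$ and $\sum e_ie_i^\ast=I$, we have $p_{10}=p_{01}=0$ and
$\Pi=p_{11}^3$. Also $p_{00}=N$. The first sum in $\Theta$ is
\[
  \sum_{u^3=1}\sum_{i,j,k}(x_i+ux_j+u^2x_k)^3(y_i+u^{-1}y_j+u^{-2}y_k)^3.
\]
It expands into products $p_{a_1b_1}p_{a_2b_2}p_{a_3b_3}$, and the sum over $u$
keeps those whose three differences $a_\nu-b_\nu$ are congruent modulo 3. In a
nonzero product no factor has degree one. So either all factors have degree two,
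which forces the product $p_{11}^3$, or one factor is $p_{00}$ and all
differences are divisible by 3. Counting multinomial coefficients, the first sum
is
\[
  3\bigl(36p_{11}^3+54Np_{22}p_{11}+6Np_{30}p_{03}+3N^2p_{33}\bigr).
\]
In the same way, the second sum is $3(18p_{22}p_{11}+2p_{30}p_{03}+2Np_{33})$,
and the third is $p_{33}$. Combining them gives $\Theta=108p_{11}^3$.

Up to scalars, the vectors occurring in $\Theta$ number three for each set of
three indices, one for each single index, and six for each pair, namely
$2e_i+e_j$, $e_i+2e_j$, $e_i-e_j$ and the $e_i+ue_j$. The length is therefore at
most $2n^2+3\binom N3+6\binom N2+N$, which is the stated bound. The only
matrices of rank greater than one are the $I+tP_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
Number the matrices so that $m_1,\ldots,m_h$ is the higher rank block.
Polarizing the decomposition gives
\begin{equation}\label{polar}
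  \sum_{i=1}^r\tr(m_iB)\tr(m_iA)\,m_i=\tfrac12(BA+AB)
\end{equation}
for all $A$ and $B$. Let $\sigma$ exchange the factors of $V\otimes V$. As
$\tr(\sigma(A\otimes C))=\tr(AC)$, this is equivalent to
$\sum\tr(m_iB)\,m_i\otimes m_i=\frac12\sigma(B\otimes I+I\otimes B)$. Restrict
both sides to $\Lambda^2V$. The rank one matrices drop out, leaving
\begin{equation}\label{wedge}
  \sum_{i=1}^h\tr(m_iB)\,\Lambda^2m_i=-\tfrac12\partial B,
  \qquad \partial B(u\wedge v)=Bu\wedge v+u\wedge Bv.
\end{equation}
The map $\partial$ is injective for $n\ge3$. Indeed, if $\partial B=0$ then
$u\wedge Bu\wedge v=0$ for all $u,v$, so $B$ is scalar, and $\partial I=2$.
Thus no nonzero $B$ is orthogonal to all of $m_1,\ldots,m_h$. These matrices
span $\End(V)$, and $h\ge n^2$.

Suppose from now on that $n\ge4$ and $h=n^2$. Then $m_1,\ldots,m_h$ is a basis.
If $B_1,\ldots,B_h$ is the dual basis, \eqref{wedge} says
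\begin{equation}\label{dual}
  \Lambda^2m_i=-\tfrac12\partial B_i.
\end{equation}

We first show that each $m=m_i$ with $i\le h$ is a scalar matrix plus a matrix
of rank at most one. By \eqref{dual},
\begin{equation}\label{four}
  mu\wedge mv\wedge u\wedge v=0\qquad\text{for all }u,v\in V.
\end{equation}
We may assume $m$ is not scalar, so that some $u_0$ and $mu_0$ span a plane $L$.
By \eqref{four}, for each $v\notin L$ there is a number $x(v)$ with
$mv\equiv x(v)v$ modulo $L$. If $v,v'$ are independent modulo $L$, then
$x(v)=x(v+v')=x(v')$. Since $\dim V/L\ge2$, it follows that $x(v)$ is a constant
$x$. Thus $m'=m-xI$ has image in $L$, and it also satisfies \eqref{four}. If
$m'$ had rank two, then for general $u,v$ the vectors $m'u,m'v$ would span $L$
while $u,v$ would be independent modulo $L$. This contradicts \eqref{four}, so
$\rk m'\le 1$.

Since $m_i$ has rank at least two, its scalar part is nonzero. Write
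$m_i=x_i(I+R_i)$ with $\rk R_i\le1$, and put $t_i=\tr R_i$. Then
$\Lambda^2m_i=x_i^2\,\partial(\frac12I+R_i)$, so \eqref{dual} gives
$B_i=-x_i^2(I+2R_i)$. The equations $\tr(B_im_j)=\delta_{ij}$ become
\[
  -x_i^2x_j\bigl(n+2t_i+t_j+2\tr(R_iR_j)\bigr)=\delta_{ij}.
\]
Comparing the equations for $(i,j)$ and $(j,i)$ shows that the $t_i$ have a
common value $t$. Since $\tr(R_i^2)=t^2$, the $x_i^3$ have a common value $c$,
and
\[
  -1/c=n+3t+2t^2,\qquad \tr(R_iR_j)=-\tfrac12(n+3t)\quad(i\ne j).
\]
Taking the trace of $I=\sum_{i\le h}\tr(m_i)B_i$ gives $-1/c=n(n+t)(n+2t)$. The
difference of the two expressions for $-1/c$ is $n-1$ times the left side of
\eqref{quad}. So $t$ is a root of \eqref{quad}, whence $c=-(n+1)/(2nt^2)$ and
$\tr(R_iR_j)=t^2/(n+1)$. The $P_i=R_i/t$ have rank one and trace one, so they
form an algebraic SIC, as claimed.

It remains to bound the length. Comparing the decomposition with \eqref{main},
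we find
\[
  \tfrac1{36}\Theta=c\sum_{i\le h}(tP_i)^{(3)}+\sum_{i>h}m_i^{(3)}.
\]
So $6\Pi=\sum_{i=1}^r(v_i\phi_i)^{\otimes3}$ for some $v_i\in V$ and
$\phi_i\in V^\ast$, where $v_i\phi_i$ is a nonzero multiple of $P_i$ for
$i\le h$. Pair $S^2V^\ast\otimes V$ with $S^2V\otimes V^\ast$ by
$\langle\eta^2\otimes z,w^2\otimes\xi\rangle=\eta(w)^2\xi(z)$, and define an
endomorphism of the latter space by
\[
  K(f)=\sum_{i=1}^r\langle\phi_i^2\otimes v_i,f\rangle\,v_i^2\otimes\phi_i.
\]
Since $6\Pi$ is the sum of the six permutations of the factors,
\[
  \langle\eta^2\otimes z,K(w^2\otimes\xi)\rangle
  =2\eta(w)^2\xi(z)+4\xi(w)\eta(w)\eta(z).
\]
That is, $K=2+4\iota\gamma$, where $\gamma(w^2\otimes\xi)=\xi(w)w$ and
$\iota(w)=\sum_j we_j\otimes e_j^\ast$. We have $\gamma\iota=(n+1)/2$, so $K$ is
invertible, with $2K^{-1}=1-\frac2{n+2}\iota\gamma$. As $K$ factors through
$\CC^r$, this gives $r\ge\dim(S^2V\otimes V^\ast)=\frac12n^2(n+1)$.

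If equality held, both maps in this factorization would be invertible, and so
$\langle\phi_i^2\otimes v_i,K^{-1}(v_j^2\otimes\phi_j)\rangle=\delta_{ij}$. For
$(i,j)=(1,2)$ this reads
\[
  \phi_1(v_2)\Bigl(\phi_1(v_2)\phi_2(v_1)
  -\frac2{n+2}\phi_1(v_1)\phi_2(v_2)\Bigr)=0.
\]
But $\phi_1(v_2)\phi_2(v_1)=\frac1{n+1}\phi_1(v_1)\phi_2(v_2)\ne0$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
For (a), by Theorems \ref{dec} and \ref{rigid} it suffices to find an algebraic
SIC. Take $P$ as in (G) and expand it as
$P=\frac1n\sum_{D\in\mathcal D}\tr(PD^{-1})D$. For $E\in\mathcal
D\setminus\{I\}$ we have $EDE^{-1}=\chi(D)D$, where $\chi$ is a nontrivial
character of $\ZZ_n^2$. Therefore
\[
  \tr(PEPE^{-1})=\frac1n\sum_{D}\chi(D)\tr(PD^{-1})\tr(PD)
  =\frac1n\Bigl(1-\frac1{n+1}\Bigr)=\frac1{n+1}.
\]
Since $\mathcal D$ is a group modulo scalars, the $n^2$ conjugates of $P$ by its
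elements form an algebraic SIC.

For (b), if the $P_i$ are Hermitian, then \eqref{main} involves only Hermitian
matrices and real coefficients, and these have real cube roots. Conversely, let
$m_i=x_i(I+tP_i)$ be as in the proof of Theorem \ref{rigid}. If $m_i$ is
Hermitian, then its eigenvalue $x_i$ is real, and so $P_i$ is Hermitian.

For (c), if $m_i$ is real then $x_i$ is again real, being an eigenvalue of
multiplicity $n-1>n/2$. The $P_i$ would then be a basis of the real matrices
with positive definite Gram matrix $((n\delta_{ij}+1)/(n+1))_{ij}$. This is
impossible, because $\tr(A^2)<0$ for nonzero real skew-symmetric $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{trade}]
Write $q=p+1$ and $V=U\otimes W$, where $U$ has basis $u_0,\ldots,u_p$ and
$\dim W=k=n/q$. For $-p\le j\le p$, let $g_j\in\End(U)$ send $u_a$ to $u_{a+j}$,
or to zero if $a+j$ is out of range. Let $\epsilon_{-p},\ldots,\epsilon_p$ be a
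basis of $\CC^{2p+1}$, and abbreviate $\Lambda^d\CC^{2p+1}$ to $\Lambda^d$.
Finally let $Y=W_{-p}\otimes\cdots\otimes W_p$ be a tensor product of copies of
$W$, and put $\Delta=\binom{2p}p\dim Y$.

For $m\in\End(V)$, take the partial trace over $U$ of $(g_j\otimes I)m$, and let
$y_j(m)\in\End(Y)$ be this matrix acting on the factor $W_j$. In terms of the
matrix units of $W$, with a superscript for the factor acted on,
\[
  y_j(m)=\sum_{\alpha,\beta}\tr\bigl(m(g_j\otimes E_{\beta\alpha})\bigr)
  E^{(j)}_{\alpha\beta}.
\]
Define
\[
  \kappa(m)=\sum_j(\epsilon_j\wedge{\cdot}\,)\otimes y_j(m):
  \Lambda^p\otimes Y\to\Lambda^{p+1}\otimes Y.
\]

We first show that
\begin{equation}\label{upper}
  \rk\kappa(m)\le\Delta\min\bigl(1,q^3\rk(m)/n\bigr).
\end{equation}
The $j$th partial trace is a sum of $q-|j|$ blocks of $m$, so
$\rk y_j(m)\le(q-|j|)\rk(m)\dim Y/k$. Wedging with $\epsilon_j$ has rank
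$\binom{2p}p$ on $\Lambda^p$, and $\sum_j(q-|j|)=q^2$. This gives the second
bound. For the first we use only that the operators $y_j=y_j(m)$ commute. By
semicontinuity of rank we may add a general scalar to $y_0$, and so assume it is
invertible. The same formula defines a map $\Lambda^{p-1}\otimes
Y\to\Lambda^p\otimes Y$, and commutativity puts its image in the kernel of
$\kappa(m)$. This map is injective on the tensors not involving $\epsilon_0$, as
one sees from the $\epsilon_0$ component of the image. Hence
$\rk\kappa(m)\le\bigl(\binom{2p+1}p-\binom{2p}{p-1}\bigr)\dim Y=\Delta$.

Let $\mu_i$ be the rank one endomorphism $A\mapsto\tr(m_iA)m_i$ of $\End(V)$. By
\eqref{polar},
\begin{equation}\label{sum}
  2\sum_{i=1}^r\kappa(m_i)\otimes\mu_i=\Phi_\lambda+\Phi_\rho,
\end{equation}
where
\[
  \Phi_\lambda=\sum_{j,\alpha,\beta}(\epsilon_j\wedge{\cdot}\,)\otimes
  E^{(j)}_{\alpha\beta}\otimes\lambda(g_j\otimes E_{\beta\alpha}).
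\]
Here $\lambda(B)$ is left multiplication by $B$ on $\End(V)$, and $\Phi_\rho$ is
defined likewise with right multiplication. On $\End(V)=V\otimes U^\ast\otimes
W^\ast$, right multiplication by $g_j\otimes E_{\beta\alpha}$ is $I\otimes
g_j^T\otimes E_{\beta\alpha}^T$, and $\sum E_{\alpha\beta}\otimes
E_{\beta\alpha}^T$ has rank one on $W_j\otimes W^\ast$. Therefore
\begin{equation}\label{right}
  \rk\Phi_\rho\le\sum_j\binom{2p}p\,n\,(q-|j|)\frac{\dim Y}k=q^3\Delta.
\end{equation}

Now we show that $\Phi_\lambda$ is surjective, adapting a triangularity argument
of Landsberg and Micha{\l}ek \cite{lm18}. Put $\Omega=W\otimes V^\ast\otimes Y$,
and let $\sigma_j$ be the automorphism of $\Omega$ which exchanges $W$ and
$W_j$. After reordering the factors,
\[
  \Phi_\lambda=\sum_j(\epsilon_j\wedge{\cdot}\,)\otimes g_j\otimes\sigma_j:
  \Lambda^p\otimes U\otimes\Omega\to\Lambda^{p+1}\otimes U\otimes\Omega.
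\]
The target is the direct sum of the spaces $\epsilon_T\otimes u_b\otimes\Omega$,
where $0\le b\le p$ and $\epsilon_T$ is the wedge product indexed by
$T=\{j_0<\cdots<j_p\}$. Label such a summand with the word
$(j_0,\ldots,j_b,\infty)$, and order words lexicographically. Given $T$ and $b$,
put $S=T\setminus\{j_b\}$ and $a=b-j_b$. Since $b-p\le j_b\le b$, we have
$0\le a\le p$, and
\[
  \Phi_\lambda(\epsilon_S\otimes u_a\otimes z)=\sum_{b'=0}^p
  (\epsilon_{b'-a}\wedge\epsilon_S)\otimes u_{b'}\otimes\sigma_{b'-a}z.
\]
As $z$ varies, the term $b'=b$ runs over all of $\epsilon_T\otimes
u_b\otimes\Omega$. Consider any other nonzero term, and put
$j=b'-a=j_b+(b'-b)$, so that $j\notin S$. If $b'>b$, then $j>j_b$, and the word
of this term begins with $j_0,\ldots,j_{b-1}$ followed by a number larger than
$j_b$. If $b'<b$, then $j\ge j_{b'}$, hence $j>j_{b'}$, and the word is
$(j_0,\ldots,j_{b'},\infty)$. In both cases the word is larger than that of
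$(T,b)$. By descending induction on words, every summand lies in the image. Thus
\[
  \rk\Phi_\lambda=\binom{2p+1}{p+1}n^2\dim Y=\Bigl(2-\frac1q\Bigr)n^2\Delta.
\]
Together with \eqref{upper}, \eqref{sum} and \eqref{right}, this proves
\eqref{ineq}.

For the last assertion, take $q=\lceil2/\delta\rceil\le3/\delta$ and
$n'=q\lfloor n/q\rfloor$. The upper left $n'\times n'$ corners of the $m_i$
decompose $\sM{n'}$, and passing to a corner does not increase rank. So
\eqref{ineq} gives $h+q^3r/n'\ge(2-\delta/2)n'^2-q^3$. If $h\le(2-\delta)n^2$,
then $r\ge(\delta/2-o(1))n^3/q^3\ge(\delta^4/54-o(1))n^3$.
\end{proof}

One can come within $n$ of the minimum of $h$ without using (G). Consider the
$n^2+n$ rank one idempotents
\[
  P_{jk}=\frac{(e_j-e_k)(e_j^\ast+\sqrt{-1}\,e_k^\ast)}{1-\sqrt{-1}}
  \qquad(j\ne k).
\]
Expanding in the $p_{ab}$ as before, their sum is $Np_{11}$ and the sum of their
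tensor squares is $2p_{11}^2$. That is, $\sum\tr(P_{jk}A)=Ns_1$ and
$\sum\tr(P_{jk}A)^2=s_1^2+s_2$. The computation in the proof of Theorem
\ref{dec} then gives
\[
  \sM{n}=-\frac1{2t^2}\sum_{j\ne k}\Bigl((I+tP_{jk})^{(3)}-(tP_{jk})^{(3)}\Bigr)
  +\frac1{36}\Theta.
\]
For each $n\ge3$ this is an explicit decomposition with $h=n^2+n$, invariant
under the symmetric group on $n+1$ letters. The vectors $e_i$ were used for
ordinary matrix multiplication by Grochow and Moore \cite{gm16}, and the removal
of cross terms by vanishing sums goes back to Pan's trilinear aggregation
\cite{pan82}.

Theorem \ref{rigid} also controls the symmetries, in Conner's sense, of a
decomposition with $n\ge4$ and $h=n^2$. The group $\PGL(V)\rtimes\ZZ_2$ preserves
rank and eigenvalues, so any symmetry lies in the stabilizer $G$ of the set
$\{P_1,\ldots,P_{n^2}\}$. As the $P_i$ form a basis, $G$ is finite. Averaging the
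rank one block over $G$ gives a possibly longer decomposition whose symmetry
group is exactly $G$. So a maximal equiangular configuration governs the symmetry
in these dimensions, as the Hesse configuration does in Conner's decomposition,
although it has moved from the rank one block to the other one.

\begin{thebibliography}{99}

\bibitem{str69} V. Strassen, \emph{Gaussian elimination is not optimal}, Numer.
Math. \textbf{13} (1969), 354--356.

\bibitem{poly17} L. Chiantini, J. D. Hauenstein, C. Ikenmeyer, J. M. Landsberg,
and G. Ottaviani, \emph{Polynomials and the exponent of matrix multiplication},
Bull. Lond. Math. Soc. \textbf{50} (2018), 369--389, arXiv:1706.05074.

\bibitem{con17} A. Conner, \emph{A rank 18 Waring decomposition of $\sM{3}$ with
432 symmetries}, 2017, arXiv:1711.05796.

\bibitem{zau99} G. Zauner, \emph{Quantendesigns: Grundz\"uge einer
nichtkommutativen Designtheorie}, Ph.D. thesis, University of Vienna, 1999.

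\bibitem{afk25} M. Appleby, S. T. Flammia, and G. S. Kopp, \emph{A constructive
approach to Zauner's conjecture via the Stark conjectures}, 2025,
arXiv:2501.03970.

\bibitem{rw26} D. Radchenko and C. Wheeler, \emph{Real quadratic fields and
finite quantum dilogarithms I}, 2026, arXiv:2609.21892.

\bibitem{afk26} M. Appleby, S. T. Flammia, and G. S. Kopp, \emph{The twisted
convolution identity and ghost $r$-SICs from finite quantum dilogarithms}, 2026,
arXiv:2609.39192.

\bibitem{sco06} A. J. Scott, \emph{Tight informationally complete quantum
measurements}, J. Phys. A \textbf{39} (2006), 13507--13530.

\bibitem{afz15} D. M. Appleby, C. A. Fuchs, and H. Zhu, \emph{Group theoretic,
Lie algebraic and Jordan algebraic formulations of the SIC existence problem},
Quantum Inf. Comput. \textbf{15} (2015), 61--94, arXiv:1312.0555.

\bibitem{fri17} J. Friedman, \emph{Inner rank and lower bounds for matrix
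multiplication}, 2017, arXiv:1706.04225.

\bibitem{lo15} J. M. Landsberg and G. Ottaviani, \emph{New lower bounds for the
border rank of matrix multiplication}, Theory Comput. \textbf{11} (2015),
285--298, arXiv:1112.6007.

\bibitem{lm18} J. M. Landsberg and M. Micha{\l}ek, \emph{A $2n^2-\log_2(n)-1$
lower bound for the border rank of matrix multiplication}, Int. Math. Res. Not.
(2018), 4722--4733, arXiv:1608.07486.

\bibitem{gm16} J. A. Grochow and C. Moore, \emph{Matrix multiplication
algorithms from group orbits}, 2016, arXiv:1612.01527.

\bibitem{pan82} V. Ya. Pan, \emph{Trilinear aggregating with implicit canceling
for a new acceleration of matrix multiplication}, Comput. Math. Appl. \textbf{8}
(1982), 23--34.

\end{thebibliography}

\end{document}
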